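# Large Learning Rates Without Convexity: A Binary–Multiclass Gap in Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent on the logistic loss finds the max-margin direction at every fixed learning rate. We ask whether this robustness is due to convexity, and show that the answer depends on the number of classes. We study exponentially tailed permutation equivariant and relative margin-based (PERM) losses that need not be convex. With two classes, every such Lipschitz loss leads to the hard-margin SVM at every learning rate. With three or more classes, the guarantee holds up to and including the classical stability threshold, and no further. Arbitrarily close above the threshold, a smooth Lipschitz loss can misclassify training points forever on an open set of separable datasets. At large learning rates, even an arbitrarily small smooth perturbation of cross-entropy can keep the training error at 100%. These failures require oscillation at infinity: the guarantee at every learning rate returns for losses with sublinear gradient that are definable in an o-minimal structure.

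## 1 Introduction

Gradient descent selects a particular classifier among the many that fit a separable dataset. Soudry et al. (2018) identified it as the hard-margin SVM for binary losses with an exponential tail. Ravi, Scott, Soudry and Wang (2024) extended this to multiclass PERM losses. Their theorem assumes convexity while the binary theorem does not, and they leave the discrepancy open. Both theorems concern small learning rates.

For the logistic loss, the restriction on the learning rate is unnecessary (Wu et al., 2023). The iterates may oscillate, but each step makes progress along a separating direction, and eventually the oscillation stops. This progress uses only monotonicity of the loss, which raises a question:

> *Does gradient descent on separable data recover from a large learning rate when the loss is not convex?*

At small learning rates, the discrepancy noticed by Ravi et al. disappears. At large learning rates, we show that it is a real difference between binary and multiclass classification.

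### 1.1 Contributions

**The exact multiclass threshold (Theorems 3.1(a) and 3.2).** Let $L$ be the learning rate times the smoothness bound of the risk. For $K\ge3$ classes, the implicit bias is guaranteed exactly when $L\le2$. Restricting to Lipschitz losses does not enlarge this range.

**The binary case is different (Theorem 3.1(b, c)).** For $K=2$, Lipschitz losses tolerate every learning rate. General smooth losses tolerate $L\le5/2$, which improves the condition $L<2$ of Soudry et al. without assuming convexity.

**A replacement for convexity (Proposition 2.3 and Theorem 3.1(b)).** A condition on the gradient at infinity restores convergence at every learning rate. It holds for every loss definable in an o-minimal structure.

**Cross-entropy is fragile (Theorem 3.3).** For $K\ge3$, convergence at every learning rate can be destroyed by a perturbation of cross-entropy that is uniformly small together with any given number of derivatives.

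### 1.2 Related Work

Wu et al. (2023) prove the implicit bias of binary logistic regression at every learning rate. They also show that the exponential loss can diverge, so some growth condition is needed. Wu et al. (2024) and Bao et al. (2025) treat broader families of convex Lipschitz binary losses. For multiclass cross-entropy, Musat and Boumal (2026) bound the length of the unstable phase. Tarmoun et al. (2026) analyze that phase under a valley-geometry assumption, building on the self-stabilization mechanism of Damian et al. (2023). Meng et al. (2024) exhibit stable cycles for logistic regression on nonseparable data. Our counterexamples have separable data, where cycles are impossible.

Several tools below come from earlier work. Lemma 4.3 adapts the perceptron argument of Novikoff (1962). Its hypothesis plays the role of the rule in Crammer and Singer (2003) that only offending classes are penalized. Appendix A compares the log-loss with the path length, as in Gunasekar et al. (2018). Appendix B shifts a comparator along the separating direction, as in Wu et al. (2024). Ji and Telgarsky (2020) used o-minimality to prove directional convergence for deep networks.

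### 1.3 Notations

Let $m=K-1$. The symbols $\prec,\preceq,\succ,\succeq$ are entrywise for vectors, and $\min u$ is the smallest entry of $u$. Norms without a subscript are Euclidean for vectors and spectral for matrices. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

## 2 Multiclass Loss Functions

### 2.1 PERM losses

A PERM loss has the form $\mathcal L_y(v)=\psi(\Upsilon_yDv)$ for a symmetric function $\psi:\mathbb R^m\to\mathbb R$, its *template* (Wang and Scott, 2024). The rows of $\Upsilon_yD$ are the vectors $e_y-e_k$ with $k\ne y$, and $\Upsilon_K=I$. Hence
$$(\Upsilon_yD)(\Upsilon_yD)^\top=I+\mathbf 1\mathbf 1^\top, \tag{1}$$
which has eigenvalue $K$ on $\mathbf 1$ and eigenvalue $1$ on $\mathbf 1^\perp$. We denote the cross-entropy template by $\theta(u)=\log(1+\sum_ie^{-u_i})$.

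### 2.2 Regularity assumptions

**Definition 2.1 (Admissible template).** A template $\psi$ is *admissible* if:

- **(A1)** It is continuously differentiable and nonnegative, and $\nabla\psi\prec0$.
- **(A2)** For some $c>0$ and $\nu\in(0,1]$, we have $-\partial_i\psi(u)=ce^{-u_i}\big(1+O(e^{-\nu\min u})\big)$ for all $i$ as $\min u\to\infty$.
- **(A3)** Every sequence with $\nabla\psi(u^j)\to0$ has $\min u^j\to\infty$.

The exponential tail property of Ravi et al. (Definition 2.2) implies (A2), and all our counterexamples satisfy their version. Their Proposition G.1 derives (A3) using convexity. For $K=2$, (A3) amounts to the assumption $\limsup_{u\to-\infty}\psi'(u)\neq0$ of Soudry et al. Throughout the paper, including the abstract, the losses under discussion are admissible.

### 2.3 Radial descent

**Definition 2.2.** A template has *no radial descent* if, for every $\varepsilon>0$, the following set is bounded:
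$$\Omega_\varepsilon=\big\{u:\ \|\nabla\psi(u)\|\ge\varepsilon,\ \ -\nabla\psi(u)^\top u\ge\varepsilon\|\nabla\psi(u)\|\,\|u\|\big\}.$$

**Proposition 2.3.** An admissible template has no radial descent if (i) $K=2$, or (ii) it is convex, or (iii) it is definable in an o-minimal expansion of the real field.

*Proof.* (i) The set $\Omega_\varepsilon$ lies in $\{u\ge0:|\psi'(u)|\ge\varepsilon\}$, which is bounded by (A2).

(ii) On $\Omega_\varepsilon$ we have $\varepsilon^2\|u\|\le-\nabla\psi(u)^\top u\le\psi(0)-\psi(u)\le\psi(0)$.

(iii) We use two standard facts (van den Dries, 1998). A definable family of nonempty sets has a definable selection. A definable function of one variable is eventually $C^1$ and monotone.

Suppose $\Omega_\varepsilon$ is unbounded. Its set of norms is definable, so it contains a half-line. Select a definable curve $u(r)\in\Omega_\varepsilon$ with $\|u(r)\|=r$. Each coordinate of $u'(r)$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, the bounded vector $u(r)/r$ has the same limit. Thus $u'(r)-u(r)/r\to0$, and for large $r$,
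$$\tfrac{d}{dr}\psi(u(r))\le-(\varepsilon-o(1))\|\nabla\psi(u(r))\|\le-\varepsilon^2/2.$$
This contradicts $\psi\ge0$. ∎

By Wilkie (1996), case (iii) covers every finite formula built from arithmetic, $\exp$, $\log$, real powers and maxima. An example is the Poly-1 loss $\theta+\lambda(1-e^{-\theta})$ of Leng et al. (2022). It is admissible and Lipschitz for $\lambda\ge0$, and nonconvex for $\lambda>1$.

## 3 Main Results

Let $(x_n,y_n)_{n=1}^N$ be a dataset with data matrix $X\in\mathbb R^{d\times N}$. For $W\in\mathbb R^{d\times K}$ and $w=\mathrm{vec}(W)$, let $Bw$ stack the relative margin vectors $u_n=\Upsilon_{y_n}DW^\top x_n$. Gradient descent is
$$w(t+1)=w(t)-\eta\nabla\mathcal R(w(t)),\qquad \mathcal R(w)=\sum_n\psi(u_n).$$
The data are *separable* if $Bw\succeq\mathbf 1$ has a solution. The hard-margin SVM $\hat w$ is the solution of least norm.

By (1), $\|B\|^2\le K\sigma_{\max}^2(X)$. For a $\beta$-smooth template, we therefore measure the learning rate by
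$$L=\eta K\beta\sigma_{\max}^2(X).$$
The smoothness bound stated by Ravi et al. omits the factor $K$. For $K=2$, the difference of the two columns of $W$ follows binary gradient descent with rate $2\eta$, so $L<2$ is exactly the condition of Soudry et al.

Let $b_i^\top$ be the rows of $B$, and let $\mathcal S=\{i:b_i^\top\hat w=1\}$. Assumption 4.1 of Ravi et al. asks for a vector $\tilde w$ with
$$\hat w=\eta\sum_{i\in\mathcal S}e^{-b_i^\top\tilde w}\,b_i. \tag{2}$$
We need it only to bound the residual.

**Theorem 3.1 (Convergence).** Let $\psi$ be admissible and the data separable. Assume one of the following:

- **(a)** $\psi$ is $\beta$-smooth and $L\le2$.
- **(b)** $\psi$ has no radial descent, $\|\nabla\psi(u)\|=o(\|u\|)$ as $\|u\|\to\infty$, and $\eta>0$ is arbitrary.
- **(c)** $K=2$, $\psi$ is $\beta$-smooth, and $L\le5/2$.

Then from every initialization,
$$\frac{w(t)}{\|w(t)\|}\to\frac{\hat w}{\|\hat w\|}.$$
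If (2) has a solution, then also $w(t)=\hat w\log t+O(1)$.

**Theorem 3.2 (Sharpness).** Let $K\ge3$ and $\varepsilon>0$. There exist a $C^\infty$, Lipschitz, $\beta$-smooth admissible template, a learning rate, and a nonempty open set of pairs $(X,w(0))$, with $N=d=K+1$ and fixed labels, on which:

1. the data are separable and contain every class;
2. $L<2+\varepsilon$;
3. two examples are misclassified at every iteration, and their smallest margins tend to $-\infty$.

The supremum of the values of $L$ up to which the implicit bias is guaranteed is therefore as follows.

| Smooth admissible templates | $K=2$ | $K\ge3$ |
|---|---|---|
| All | at least $5/2$ | exactly $2$ |
| Lipschitz | $\infty$ | exactly $2$ |
| Lipschitz, and convex or definable | $\infty$ | $\infty$ |

**Theorem 3.3 (Perturbing cross-entropy).** Let $K\ge3$, $k\in\mathbb N$ and $\varepsilon>0$. There is a $C^\infty$ admissible template $\psi$ with these properties:

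1. $\psi=\theta$ on the positive orthant.
2. $\psi-\theta$ and its partial derivatives up to order $k$ are everywhere at most $\varepsilon$ in absolute value.
3. For some class-balanced separable dataset, learning rate and initialization, every example is misclassified at every iteration.

Definability in Proposition 2.3 cannot be replaced by real analyticity.

**Example 3.4.** Let $K=3$, $\ell(x)=\log(1+e^{-x})$, and $g(u_1,u_2)=4u_1+3u_2+3\sin(u_2-u_1)$. The template
$$\psi(u_1,u_2)=\ell(u_1)+\ell(u_2)+\ell(g(u_1,u_2))+\ell(g(u_2,u_1))$$
is admissible and Lipschitz. Take $\eta=0.8$ and the two points $(0.1,\pm1)$, both with label $3$. From a suitable initialization, both points are misclassified forever.

## 4 Proof Sketch

This section proves the short steps, and the appendices prove the rest in full. Let $u(t)=Bw(t)$, and let $a(t)\succ0$ stack the vectors $-\nabla\psi(u_n(t))$. With $M=\eta BB^\top$,
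$$w(t+1)=w(t)+\eta B^\top a(t),\qquad u(t+1)=u(t)+Ma(t).$$
Put $\gamma=1/\|\hat w\|$. Since $B\hat w\succeq\mathbf 1$, every $a\succeq0$ satisfies
$$\hat w^\top B^\top a\ge\|a\|_1,\qquad \|B^\top a\|\ge\gamma\|a\|_1. \tag{3}$$

### 4.1 One Small Gradient Suffices

**Lemma 4.1.** For any admissible template and any $\eta>0$, the conclusions of Theorem 3.1 hold whenever $\inf_t\|a(t)\|=0$.

A small gradient places all margins in the exponential tail, which the iterates then never leave. The proof is in Appendix A.

### 4.2 Reaching a Small Gradient

**Lemma 4.2.** In case (a), $a(t)\to0$.

*Proof.* Replacing $(\psi,\eta)$ by $(\psi/\beta,\eta\beta)$, assume $\beta=1$. The eigenvalues of $M$ then lie in $[0,2]$. The function $G(u)=\frac12\|u\|^2-\sum_n\psi(u_n)$ is convex and $2$-smooth. By Nesterov (2018, Theorem 2.1.5),
$$G(u')\ge G(u)+\nabla G(u)^\top(u'-u)+\tfrac14\|\nabla G(u')-\nabla G(u)\|^2.$$
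For consecutive iterates, with $a=a(t)$ and $a'=a(t+1)$, this reads
$$\mathcal R(w(t))-\mathcal R(w(t+1))\ge\tfrac12a^\top M(2I-M)a+\tfrac14\|a'-a+Ma\|^2.$$
Both terms on the right are nonnegative and $\mathcal R\ge0$, so both tend to zero. Hence $a+a'=(2I-M)a+o(1)$, and
$$\eta\|B^\top(2I-M)a\|^2=a^\top M(2I-M)^2a\le2a^\top M(2I-M)a\to0.$$
So $B^\top(a+a')\to0$, and (3) gives $a\to0$. ∎

**Lemma 4.3.** In case (b), $\inf_t\|a(t)\|=0$.

*Proof.* Suppose the infimum is positive, and let $\Sigma_t=\sum_{s<t}\|a(s)\|$. Then $\Sigma_t\to\infty$, and (3) gives
$$\hat w^\top w(t)\ge\hat w^\top w(0)+\eta\Sigma_t. \tag{4}$$
In particular $\|w(t)\|\to\infty$. Since $\Omega_\varepsilon$ is bounded, there is a constant $C_\varepsilon$ with
$$-\nabla\psi(u)^\top u\le\varepsilon\|u\|(1+\|\nabla\psi(u)\|)+C_\varepsilon\quad\text{for all }u.$$
Sum over the examples. As $\varepsilon$ is arbitrary and $\|a(t)\|$ is bounded below, we get $a(t)^\top Bw(t)\le o(\|a(t)\|\|w(t)\|)$. The growth condition gives $\|a(t)\|=o(\|w(t)\|)$. Therefore
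$$\|w(t+1)\|^2\le\|w(t)\|^2+o(\|a(t)\|\|w(t)\|).$$
Thus $\|w(t+1)\|\le\|w(t)\|+o(\|a(t)\|)$. Summing yields $\|w(t)\|=o(\Sigma_t)$, contradicting (4). ∎

**Lemma 4.4.** In case (c), $\inf_t\|a(t)\|=0$.

The proof, in Appendix B, uses a potential that combines the distance to a multiple of $\hat w$ with $\|a(t)\|^2$.

### 4.3 Combining the Lemmas

Lemmas 4.1–4.4 prove Theorem 3.1. They also show where a counterexample must come from. A misclassified binary example has a negative margin, so its gradient step points toward a smaller $\|w\|$. A misclassified multiclass example may still have large positive margins against some classes. If its gradient weights those classes enough, its step points outward.

A nonnegative loss cannot decrease at a fixed rate along a whole ray. It can, however, slope downward at each of the discrete points that gradient descent visits. Appendix C uses this to prove Theorem 3.3 and verify Example 3.4. Appendix D proves Theorem 3.2 by sustaining the outward drift with a slowly modulated period-two oscillation.

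## 5 Limitations

**The binary constant.** We do not determine the optimal constant in Theorem 3.1(c).

**Necessity for a given loss.** The absence of radial descent is a sufficient condition. We do not characterize the individual losses that tolerate every learning rate.

**Initialization.** The counterexamples use constructed losses and start far from the origin. They make no claim about $w(0)=0$. Their losses and datasets depend on $\varepsilon$.

## 6 Conclusion

Under (A3), the multiclass implicit bias theorem needs no convexity up to the classical stability threshold. Beyond that threshold, monotonicity and separability still protect binary Lipschitz losses, but not multiclass ones. Definability restores the protection, so the losses in question cannot be written with exponentials, logarithms and algebraic operations alone.

## A Proof of Lemma 4.1

Let $p(w)=(e^{-b_i^\top w})_i$ and $S(w)=\|p(w)\|_1$. Write $p_t,S_t$ for their values at $w(t)$, and $\Delta_t=w(t+1)-w(t)$. When $S_t$ is small, (A2) gives
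$$\Delta_t=c\eta B^\top p_t+O(S_t^{1+\nu})=O(S_t). \tag{5}$$
Expanding the exponentials,
$$S_{t+1}=S_t-c\eta\|B^\top p_t\|^2+O(S_t^{2+\nu}). \tag{6}$$
By (3), there is $s_0>0$ such that $S_t\le s_0$ implies $S_{t+1}\le S_t-\frac12c\eta\gamma^2S_t^2$. By (A3) and the hypothesis, some $S_t$ is at most $s_0$. From then on, $1/S_t$ grows by at least $\frac12c\eta\gamma^2$ per step. Hence $S_t=O(1/t)$ and $\|w(t)\|\to\infty$.

**Direction.** By (3), (5) and (6),
$$\log S_{t+1}-\log S_t\le-\gamma c\eta\|B^\top p_t\|+O(t^{-1-\nu})=-\gamma\|\Delta_t\|+O(t^{-1-\nu}).$$
Summing gives
$$\min_ib_i^\top w(t)\ge-\log S_t\ge\gamma\|w(t)\|-O(1).$$
If $w_\infty$ is a limit point of $w(t)/\|w(t)\|$, then $w_\infty/\gamma$ is feasible for the SVM and has norm $\|\hat w\|$. By uniqueness it equals $\hat w$.

**Residual.** Let $\Phi(w)=w+c\eta B^\top p(w)$ and $\bar w(t)=\hat w\log(ct)+\tilde w$. Choose $\rho\in(1,2]$ with $b_i^\top\hat w\ge\rho$ for all $i\notin\mathcal S$. By (2) and (5),
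$$\bar w(t+1)=\Phi(\bar w(t))+O(t^{-\rho}),\qquad w(t+1)=\Phi(w(t))+O(t^{-1-\nu}).$$
The Jacobian of $\Phi$ is $I-c\eta\sum_ip_i(w)b_ib_i^\top$. So $\Phi$ is nonexpansive on the convex set $\{S\le s_1\}$ for small $s_1$. Both sequences eventually lie in this set, and both errors are summable. Hence $w(t)-\bar w(t)$ is bounded. ∎

## B Proof of Lemma 4.4

Rescale so that $\beta=1$ and $\|M\|\le5/2$. The function $h=-\psi'$ is positive and $1$-Lipschitz. Take $r$ so large that $\epsilon=2ce^{-r}\le1$ and $h(x)\le\epsilon e^{r-x}$ for $x\ge r$. Then
$$h(x)\le\max\{r+1-x,\ \epsilon\}\quad\text{for all }x. \tag{7}$$

**A scalar inequality.** For $u,\Delta\in\mathbb R$, put $a=h(u)$, $a'=h(u+\Delta)$ and $s=r+1-u-a$. We claim that
$$a'^2\le(\Delta-2a)^2+3as+4\epsilon. \tag{8}$$
First, $as\ge-\epsilon$. Indeed, $s\ge0$ when $u\le r$, and otherwise $as\ge-\epsilon(u-r)e^{r-u}$. Thus (8) holds if $a'\le\epsilon$. It also holds if $\Delta\le0$, because then $a'\le a-\Delta\le2a-\Delta$.

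In the remaining case, $a'\le a+\Delta$, and (7) gives $s\ge a'+\Delta-a$. Hence
$$(\Delta-2a)^2+3as-a'^2\ge\Delta^2-a\Delta+a^2+3aa'-a'^2.$$
The right side is concave in $a'$. It is nonnegative at $a'=0$ and equals $3a^2$ at $a'=a+\Delta$. This proves (8).

**The potential.** Apply (8) to each example with $\Delta=Ma(t)$. Put $q=a(t)^\top Ma(t)$ and $J=a(t)^\top((r+1)\mathbf 1-u(t))$. Since $\|\Delta\|^2\le\frac52q$, summing gives
$$\|a(t+1)\|^2-\|a(t)\|^2\le-\tfrac32q+3J+4N\epsilon.$$
For $E_t=\eta^{-1}\|w(t)-(r+2)\hat w\|^2$, inequality (3) gives
$$E_{t+1}-E_t\le q-2J-2\|a(t)\|_1.$$
The nonnegative quantity $E_t+\frac23\|a(t)\|^2$ therefore changes by at most $-2\|a(t)\|_1+\frac83N\epsilon$ per step. So $\inf_t\|a(t)\|_1\le\frac43N\epsilon$. Let $r\to\infty$. ∎

## C Proofs of Theorem 3.3 and Example 3.4

### C.1 Symmetric datasets

**Lemma C.1.** Let $A\in\mathbb R^{m\times m}$ be positive definite. There are a class-balanced separable dataset and a learning rate with the following property. For every orbit of $u\mapsto u-A\nabla\psi(u)$, some run of gradient descent has all its margin vectors equal to that orbit, up to permutations of the entries.

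*Proof.* Choose $Z\in\mathbb R^{K\times m}$ with zero column sums and $DZ=A^{1/2}$. For each $K\times K$ permutation matrix $P$, include the example $\mathrm{vec}(PZ)$ with the label $y$ defined by $Pe_K=e_y$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$. Consider weights $W^\top=[\vartheta_1\Pi,\dots,\vartheta_m\Pi]$ with $\vartheta\in\mathbb R^m$. The scores are $PZ\vartheta$, so every margin vector is a permutation of $u=A^{1/2}\vartheta$. Taking $u=\mathbf 1$ shows separability.

For zero-sum vectors $p,q\in\mathbb R^K$,
$$\sum_PPpq^\top P^\top=\frac{K!}{m}(p^\top q)\,\Pi.$$
Indeed, the left side commutes with all permutations, annihilates $\mathbf 1$, and has trace $K!\,p^\top q$. Apply this with $p=D^\top\nabla\psi(u)$ and $q$ the $j$th column of $Z$. The $j$th block of the risk gradient is then $\frac{K!}{m}(A^{1/2}\nabla\psi(u))_j\Pi$. With $\eta=m/K!$, the weights keep their form and $u$ moves to $u-A\nabla\psi(u)$. ∎

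### C.2 Proof of Theorem 3.3

Fix a $C^\infty$ nonincreasing function $\varphi$ that vanishes on $[0,\infty)$, has slope $-1$ on $[-3,-1]$, and is constant on $(-\infty,-4]$.

For $T\ge6m$, let $f$ be a $C^\infty$ nondecreasing staircase with $f(x+T)=f(x)+1$, with $f(x)=x/4$ on $[-1,1]$, and with $f=\frac12$ on $[3,T-3]$. Choose its shape on $[-3,3]$ independently of $T$. Set
$$\psi(u)=\theta(u)+\delta\sum_{i=1}^m\varphi\Big(u_i+f\Big(\sum_{j\ne i}u_j\Big)\Big).$$
The added term is symmetric, nonnegative and nonincreasing, and it vanishes on the positive orthant. So $\psi$ is admissible. The added term and its derivatives up to order $k$ are $O(\delta)$ uniformly in $T$. Fix $\delta>0$ small enough for property 2.

Let
$$v=\Big(-1,\tfrac{T}{m-1},\dots,\tfrac{T}{m-1}\Big),\qquad \alpha=\Big(1+\delta,\tfrac\delta4,\dots,\tfrac\delta4\Big),\qquad \bar u(t)=tv-2e_1.$$
Suppose $t$ is large and $\|u-\bar u(t)\|_\infty\le1/(2m)$. In the term $i=1$, we have $f'=\frac14$ and $\varphi'=-1$. In the other terms the argument of $\varphi$ is positive. Also $-\nabla\theta(u)=e_1+O(e^{-t})$. Hence $-\nabla\psi(u)=\alpha+O(e^{-t})$.

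Choose $T$ so large that $\alpha^\top v=\delta T/4-1-\delta>0$. Then
$$A=\frac{vv^\top}{\alpha^\top v}+I-\frac{\alpha\alpha^\top}{\|\alpha\|^2}$$
is positive definite, and $A\alpha=v$. Start the iteration $u\mapsto u-A\nabla\psi(u)$ at $\bar u(t_0)$ with $t_0$ large. By induction, its deviation from $\bar u(t)$ is $O(\sum_{s\ge t_0}e^{-s})$, which is below $1/(2m)$. Its first entry is therefore always negative. Lemma C.1 completes the proof. ∎

### C.3 Verification of Example 3.4

The function $g$ is Lipschitz and nondecreasing in each argument. On the positive orthant, the last two terms of $\psi$ have gradients $O(e^{-3u_1-3u_2})$. Admissibility therefore follows from that of $\ell(u_1)+\ell(u_2)$.

The two data points are linearly independent, so their initial margins can be prescribed. Take them to be $(u_1,u_2)$ and $(u_2,u_1)$; this relation is preserved. Put $z=u_1+u_2$ and $s=u_2-u_1$. Let $s_*\in(0,\pi/2)$ solve $1.6(6\cos s_*-2)=2\pi$.

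Suppose $t$ is large and $(z,s)$ is within distance $1$ of $(0.384t,\ s_*+2\pi t)$. Then $u_1$ and $g(u_1,u_2)$ are at most $-t$, while $u_2$ and $g(u_2,u_1)$ are at least $t$. So $-\nabla\psi=(5-3\cos s,\ 3+3\cos s)+O(e^{-t})$. By (1), the update is
$$z\mapsto z+0.384+O(e^{-t}),\qquad s\mapsto s+1.6(6\cos s-2)+O(e^{-t}).$$
The second map is a mode-locked circle map of the type studied by Arnold (1961). Modulo $2\pi$ it fixes $s_*$, with multiplier $1-9.6\sin s_*\approx-0.49$. Start at $(0.384t_0,\ s_*+2\pi t_0)$ with $t_0$ large. Contraction in $s$ and summability of the errors keep the orbit in the stated neighborhoods forever. ∎

## D Proof of Theorem 3.2

We prescribe an orbit, build a template with the required gradients along it, and then make the orbit attracting. The parameter $v>0$ is small. Constants in $O(\cdot)$ depend only on $K$.

### D.1 The orbit

In $\mathbb R^m$, let $\mathbf n=\mathbf 1/\sqrt m$ and $e_{ij}=(e_i-e_j)/\sqrt2$. Put $z(u)=\mathbf n^\top u$ and $s(u)=e_{12}^\top u$. Write $[z,s]$ for the vector $z\mathbf n+se_{12}$. The transposition $P$ of the first two entries sends $[z,s]$ to $[z,-s]$.

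Fix a compactly supported $C^\infty$ function $\chi$ with $\chi(x)=x^2/2$ on $[-5,5]$ and $|\chi''|\le1$. Set
$$C=1+\max|\chi'|,\qquad\kappa=v^2,\qquad\mu=\kappa v/C,\qquad\delta=-\kappa\mu/K,$$
$$A(\tau)=2+\sin K\tau,\qquad\bar A(\tau)=\tfrac12\big(A(\tau)+A(\tau+v)\big).$$
Define two curves, and a target gradient along each:
$$\Gamma_\pm(\tau)=[\kappa\tau\pm A(\tau),\ \tau\pm\delta],\qquad g_\pm(\tau)=\big[-C\pm\bar A(\tau),\ -\tfrac{Kv}2\mp2\kappa\big].$$

Take $\eta=1/K$ and the examples $x_{1,2}=(\sqrt{\mu/2},\pm1)$, both with label $K$. Their Gram matrix $G$ has eigenvalue $\mu$ on $(1,1)$ and eigenvalue $2$ on $(1,-1)$.

**Lemma D.1.** Suppose $\psi$ is symmetric and $\nabla\psi(\Gamma_\pm(\tau_t))=g_\pm(\tau_t)$ for $\tau_t=\tau_0+vt$ and all integers $t\ge0$. Then, with $\epsilon=(-1)^t$, the margins
$$\bar u_1(t)=\Gamma_\epsilon(\tau_t),\qquad\bar u_2(t)=P\,\Gamma_{-\epsilon}(\tau_t)$$
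form a gradient descent orbit.

*Proof.* All margins and gradients involved lie in the span of $\mathbf n$ and $e_{12}$. Collect the coordinates of the two examples into pairs. By (1), the update is $z\mapsto z-G\,\partial_z\psi$ and $s\mapsto s-K^{-1}G\,\partial_s\psi$. At $\tau=\tau_t$,
$$z=\kappa\tau(1,1)+\epsilon A(\tau)(1,-1),\qquad\partial_z\psi=-C(1,1)+\epsilon\bar A(\tau)(1,-1),$$
$$s=\tau(1,-1)+\epsilon\delta(1,1),\qquad\partial_s\psi=-\tfrac{Kv}2(1,-1)-2\epsilon\kappa(1,1).$$
Using $C\mu=\kappa v$ and $\kappa\mu/K=-\delta$, the update replaces $(\tau,\epsilon)$ by $(\tau+v,-\epsilon)$. ∎

### D.2 The template

**A convex base.** Define $c$ by
$$c\Big(\frac1{\sqrt2}-\frac{\kappa}{\sqrt m}\Big)=\frac K4\sin Kv-\frac{Kv}2-\frac32\kappa C. \tag{9}$$
The right side is $K(K-2)v/4+O(v^2)$, so $0<c=O(v)$. Let $\phi$ be $C^\infty$ and convex, with $\phi=0$ on $[0,\infty)$, $\phi'=-C$ near $-\infty$, and $\phi''\le v$. Put
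$$\psi_0(u)=c\,\theta(u)+\sum_{i\ne j}\phi(l_{ij}^\top u),\qquad l_{ij}=\mathbf n-\tfrac32\kappa e_{ij}\succ0.$$
Then $\nabla^2\psi_0=O(v)$.

At the vector $[\kappa,1]$, the form $l_{12}$ equals $-\kappa/2$ and every other $l_{ij}$ is at least $\kappa/4$. Let $\mathcal C$ be a closed circular cone around $[\kappa,1]$, so narrow that these strict signs persist on $\mathcal C\setminus\{0\}$. Apart from the origin, $\mathcal C$ misses the positive orthant, and its distinct permuted copies are disjoint. For large $R$, on $\mathcal C_R=\mathcal C\cap\{\|u\|\ge R\}$ we have $s\ge1$ and
$$\nabla\psi_0=c\nabla\theta+\big[-C,\tfrac32\kappa C\big].$$

Let $\omega$ be a $C^\infty$ cutoff with values in $[0,1]$, supported in $\mathcal C_R$, and equal to $1$ on a narrower cone beyond radius $2R$. Take it to be a function of the angle to the axis times a function of $\|u\|/R$. Enlarging $R$ makes its first two derivatives $O(v)$.

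**Matching the gradients.** Let $\zeta=z-\kappa s$, so that $\zeta(\Gamma_\pm)=\pm(A-\kappa\delta)$. Far along the curves, the target $g_\pm$ exceeds the gradient of $\psi_0+\chi(\zeta)$ by
$$\rho_\pm(\tau)=g_\pm-\big[-C,\tfrac32\kappa C\big]\mp(A-\kappa\delta)[1,-\kappa]-c\nabla\theta(\Gamma_\pm).$$
Use this formula for all $\tau\ge0$. The difference $\bar A-A$ is $O(v)$ together with its first two derivatives, so the same holds for $\rho_\pm$. The key estimate is
$$I_\pm(\tau):=\int_0^\tau\rho_\pm^\top\Gamma_\pm'=O(v)\quad\text{uniformly in }\tau\ge0. \tag{10}$$

To prove it, first leave out the $\theta$ term. The remaining integrand is $O(v)$ and has period $2\pi/K$. The means of $\bar A$, $\bar AA'$ and $(A-\kappa\delta)A'$ are $2$, $\frac K4\sin Kv$ and $0$. The mean of the integrand is therefore the right side of (9).

Next, $\theta(u)=\max\{0,-\min u\}+O(1)$. So the $\theta$ term integrates to
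$$-c\big(\theta(\Gamma_\pm(\tau))-\theta(\Gamma_\pm(0))\big)=-c\tau\Big(\frac1{\sqrt2}-\frac\kappa{\sqrt m}\Big)+O(v).$$
By (9), the two linear contributions cancel, which proves (10).

Let $\xi$ be a fixed radial $C^\infty$ bump, equal to $1$ within radius $\frac12$ and to $0$ outside radius $1$. On $\mathcal C_R$ define
$$H_\pm(u)=\xi\big(u-\Gamma_\pm(\tau)\big)\Big(I_\pm(\tau)+\rho_\pm(\tau)^\top\big(u-\Gamma_\pm(\tau)\big)\Big),\qquad\tau=s(u)\mp\delta.$$
By (10), $H_\pm$ and its first two derivatives are $O(v)$. On $\Gamma_\pm$ the terms from differentiating $\tau$ cancel, so $\nabla H_\pm=\rho_\pm$ there. The function $H_\mp$ vanishes near $\Gamma_\pm$, because $\zeta\ge1$ on one curve and $\zeta\le-1$ on the other.

**Stabilizing the orbit.** Choose $\tau_0$ so large that $\omega=1$ within distance $1$ of both curves for $\tau\ge\tau_0$. The points of $\mathcal O=\{\Gamma_\pm(\tau_t):t\ge0\}$ are at mutual distance at least $v$. On $\mathcal C$, set
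$$\psi=\psi_0+\omega\cdot\big(\chi(\zeta)+H_++H_-\big)+\frac{\sqrt v}{2}\sum_{p\in\mathcal O}\xi\Big(\frac{3(u-p)}v\Big)(u-p)^\top(I-2\mathbf n\mathbf n^\top)(u-p).$$
Every term is invariant under the permutations that fix the first two indices. We can therefore extend $\psi$ symmetrically to the permuted cones, and set $\psi=\psi_0$ elsewhere.

The summands of the last term have disjoint supports. That term has gradient $O(v^{3/2})$ and Hessian $O(\sqrt v)$, and its gradient vanishes on $\mathcal O$. Thus $\psi$ satisfies the hypothesis of Lemma D.1.

**Regularity.** The template is $C^\infty$ and Lipschitz. On $\mathcal C$, its Hessian is $\omega\chi''(\zeta)\mathbf n\mathbf n^\top+O(\sqrt v)$. So it is $\beta$-smooth with $\beta=1+O(\sqrt v)$.

On $\mathcal C_R$, we have $-\nabla\psi=(C-\omega\chi'(\zeta))\mathbf n+O(v)\succeq\mathbf n/2$. Since $c=O(v)$, it follows that $-\nabla\psi\succeq-c\nabla\theta\succ0$ everywhere. This gives strict monotonicity and (A3). On the positive orthant $\psi=c\theta$, which gives the exponential tail. Monotonicity then gives $\psi\ge0$. Hence $\psi$ is admissible.

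### D.3 Openness

Within distance $v/6$ of a point of $\mathcal O$ or $P\mathcal O$,
$$\nabla^2\psi=\mathbf n\mathbf n^\top+\sqrt v\,(I-2\mathbf n\mathbf n^\top)+O(v).$$
Its eigenvalues lie in $[\sqrt v/2,\ 1-\sqrt v/2]$. The matrix $M=K^{-1}G\otimes(I+\mathbf 1\mathbf 1^\top)$ has eigenvalues in $[\mu/K,2]$.

Let $\mathcal T$ be the update map on the margins of the two examples. Its Jacobian is $I-MH$, where $H$ is block diagonal and consists of two such Hessians. The eigenvalues of $M^{1/2}HM^{1/2}$ lie in $[\mu\sqrt v/(2K),\ 2-\sqrt v]$. Work in the norm $\|M^{-1/2}\cdot\|$. There are $q<1$ and $r>0$, independent of $t$, such that $\mathcal T$ is a $q$-contraction on the $r$-ball around $\bar u(t)$. Consequently, an iteration of $\mathcal T$ with additive errors at most $(1-q)r$ stays within $r$ of $\bar u(t)$ if it starts within $r$ of $\bar u(0)$.

Embed $x_1,x_2$ in $\mathbb R^{K+1}$. Append $K-1$ orthonormal examples, orthogonal to both, with labels $1,\dots,K-1$. The examples are linearly independent, so $B$ is onto. Hence the data are separable, and some $w(0)$ realizes $\bar u(0)$. We still have $\sigma^2_{\max}(X)=2$, so $L=2\beta<2+\varepsilon$ for small $v$.

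Now perturb $(X,w(0))$ slightly. Separability and the bound on $L$ persist. Since $\nabla\psi$ is bounded, the margins of the first two examples follow $\mathcal T$ up to errors that are small uniformly in $t$, whatever the other examples do. They therefore stay within $r$ of $\bar u(t)$.

Finally, $\min\bar u_n(t)=-(1/\sqrt2-\kappa/\sqrt m)\tau_t+O(1)$ for $n=1,2$. For large $\tau_0$, both examples are thus misclassified at every iteration, and their smallest margins tend to $-\infty$. ∎
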